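# Competitive Recommendations Below the Rank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Drineas, Kerenidis and Raghavan call a recommendation algorithm $c$-competitive for sampling if it reads $ck$ rows and columns of a preference matrix. We ask how much utility can be delivered when $c<1$ and the matrix is non-negative of rank $k$. If the users fall into $k$ types, the answer is a $\Theta(c)$ fraction of the optimum. We show that for rank $k$ it is $1/\sqrt k$, up to a factor $\sqrt{\log k}$, for every fixed $c<1$. Thus $0.99k$ rows and columns are hardly more useful than $\sqrt k$. A polynomial loss persists on matrices of polynomial size. On such matrices, however, $1.01k$ rows and $ck$ columns yield an $\Omega(1/\sqrt{\log k})$ fraction of the optimum. This is best possible up to a factor $\sqrt{\log\log k}$, however many rows are read.

## 1. INTRODUCTION

Let $A$ be an $m\times n$ matrix whose entry $A_{ij}\ge0$ is the utility of product $j$ to user $i$. In the model of Drineas, Kerenidis and Raghavan [8], a system learns about $A$ in two ways. It pays a *committee* of users to rate everything, which reveals rows. It also puts a *questionnaire* of products to everybody, which reveals columns. Its recommendations are then compared with those of a system that knows $A$.

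The model has two competitive ratios: $c$, when $ck$ rows and columns are read, and $f$, the fraction of the optimal utility delivered. The algorithms of [8] make $f$ large by taking $c$ large. The benchmark of $k$ samples is justified there informally, on the ground that a smaller sample may miss one of $k$ types of users. But missing half of the types costs only half of the utility. This suggests a question. *What is the best $f$ when $c<1$?* In particular, does half of the sample give a constant fraction of the utility on a matrix of rank $k$?

### 1.1 Prior theoretical work

Kumar *et al.* [13] introduced the comparison with an omniscient recommender, for products that fall into clusters. After [8], Awerbuch *et al.* [3] and Alon *et al.* [2] dispensed with the committee for binary preferences, by letting users probe individual entries. For general low rank matrices, work on rows and columns has aimed at reconstruction. Optimal CUR decompositions use $O(k/\epsilon)$ of each [4], and the maximal-volume questionnaires of [11] are at least as long as the rank. These results do not apply when $c<1$.

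The closest results concern linear bandits, where the row space is known in advance. Lattimore *et al.* [15] find a near-optimal product with $O(k\log\log k)$ questions chosen by optimal design. Camilleri *et al.* [5] allow fewer questions than dimensions. With $q$ questions they estimate all utilities in $[0,1]$ to within $O(\sqrt{k\log n/q})$. Without further structure this bound exceeds the largest utility when $q<k$. Section 5.1 uses a version of their estimator, and adds an argument that turns it into a multiplicative guarantee.

We borrow several other ideas. The trace inequality in Section 4.1 is the standard rank bound for perturbed identity matrices [1]. Nearly orthogonal vectors give hard instances in [9, 15], where the model is only approximately linear. Hiding a spike in Gaussian noise is a known way to bound non-adaptive algorithms; see [14]. In our setting the rank is exact and the noise itself is utility that the algorithm may collect. We know of no earlier study of $f$ for $c<1$.

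### 1.2 Our main results

The table gives our bounds on $f$ for non-negative matrices of rank at most $k$, with constants $c<1<c'$.

| Rows | Columns | Products | Achievable | Upper bound | Theorems |
|---|---|---|---|---|---|
| $ck$ | any $q\ge\sqrt k$ | unrestricted | $\Omega(k^{-1/2})$ | $O(k^{-1/2}\sqrt{\log k})$ | 1 |
| $ck$ | $ck$ | $\mathrm{poly}(k)$ | $\Omega(k^{-1/2})$ | $O(k^{-1/4}\sqrt{\log k})$ | 1, 2 |
| any $r\ge c'k$ | $ck$ | $\mathrm{poly}(k)$ | $\Omega(1/\sqrt{\log k})$ | $O(\sqrt{\log\log k/\log k})$ | 3, 4 |

A constant $f$ is easy to obtain from $c'k$ rows and $k$ columns. So $c=1$ is a sharp threshold for constant utility, for rows and for columns separately. No such threshold exists for $k$ types.

Below the threshold, a very simple algorithm is nearly optimal in the worst case: let everybody try the favourites of $\sqrt k$ random users and keep the best. Once the committee passes the threshold, longer questionnaires pay off. Then $q\le k/\log n$ questions give a $\Theta(q/k)$ fraction of the optimum, just as for $k$ types. Both of our algorithms run in polynomial time, and neither reconstructs $A$, a possibility raised at the end of [8]. The upper bounds hold for adaptive, randomized algorithms with unlimited computation.

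## 2. PRELIMINARIES

### 2.1 Competitive ratios

A *preference matrix* is a non-negative matrix of rank at most $k$ with no zero row.

DEFINITION 1. *An $(r,q)$-algorithm is given $m,n,k$, reads at most $r$ rows and $q$ columns, and recommends a product $j(i)$ to each user $i$. It may be adaptive and randomized. Its* **ratio** *on $A$ is*
$$E\Big[\frac1m\sum_{i=1}^m\frac{A_{i,j(i)}}{\max_jA_{ij}}\Big].$$
*$F_n(r,q)$ is the supremum of the ratios that can be guaranteed on preference matrices with at most $n$ products, and $F(r,q)=\inf_nF_n(r,q)$.*

This is the total utility ratio of [8, Section 2.1], with each user's best product scaled to have utility 1. Without some scaling, one unnoticed user could hold almost all of the utility. Allowing a list of $\ell$ recommendations, as [8] does, improves the best ratio by at most a factor $\ell$.

Throughout, $r,q\ge1$, the number $\delta\in(0,1)$ is fixed, and $k$ is large. Constants may depend on $\delta$, and $\log$ is the natural logarithm. To prove an upper bound we draw $A$ at random and fix the algorithm's coins. We extend algorithms arbitrarily, within their budget, to all real matrices.

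### 2.2 Standard tools

Besides the usual tail bounds, we use the following facts.

* *Optimal design* [12, 18]. If $v_1,\dots,v_n$ span $\mathbb R^d$, one can compute in polynomial time a distribution $\mu$ on $[n]$ such that $\Sigma=\sum_j\mu_jv_jv_j^T$ is invertible and $v_j^T\Sigma^{-1}v_j\le2d$ for all $j$.
* *Gaussian matrices* [7]. For a standard Gaussian $d\times s$ matrix $G$, we have $|G|_2\le\sqrt d+\sqrt s+t$ and, if $d\ge s$, $\sigma_{\min}(G)\ge\sqrt d-\sqrt s-t$. Each bound fails with probability at most $e^{-t^2/2}$.
* *Gaussian concentration* [16]. A standard Gaussian vector is farther than $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$.
* *Prékopa's theorem* [17]. Marginals of log-concave functions are log-concave.

## 3. BASELINES AND SOME REDUCTIONS

We first dispose of two easy cases (Section 3.1). We then give one lemma for our algorithms (Section 3.2) and two for our upper bounds (Sections 3.3 and 3.4).

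### 3.1 Large samples and pure types

The first lemma is a familiar leave-one-out argument; compare [6].

LEMMA 1. *Let $V$ be the span of the rows of $r$ independent uniformly random users. The expected fraction of rows that lie in $V$ is at least $1-k/(r+1)$.*

**Proof:** Among $r+1$ vectors in a $k$-dimensional space, at most $k$ lie outside the span of the others. Apply this to $r+1$ random rows and use symmetry. □

A vector in $V$ is determined by $\dim V$ suitable coordinates, so $F(r,k)\ge1-k/(r+1)$.

Suppose next that $A$ has at most $k$ distinct rows, or types, and that $r=q=s\le k$. Types of frequency at least $1/2k$ contain half of the users. Each such type appears in the committee with probability at least $1-e^{-s/2k}\ge s/4k$. The same algorithm therefore has ratio at least $s/8k$. The next lemma shows that this is the right order.

LEMMA 2. *$F(r,q)\le r/k$ and $F_k(r,q)\le(q+1)/k$, even on matrices with at most $k$ types.*

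**Proof:** Give each user $i$ utility 1 for an independent uniform product $h_i$, and 0 for the others. Compare the actual run with the run in which row $i$ is replaced by zero. They coincide unless the first reads row $i$ or the second reads column $h_i$. The second run is independent of $h_i$, so it reads $h_i$ or recommends it to $i$ with probability at most $(q+1)/n$. The expected ratio is thus at most $r/m+(q+1)/n$. Take $m=k$ and $n\to\infty$, or $n=k$ and $m\to\infty$. □

### 3.2 The best product on a questionnaire

LEMMA 3. *Let $Y,Y_1,\dots,Y_q\in[0,1]$ be independent and identically distributed. Put $M=E\max_tY_t$ and $\tau=2M$. Then*
$$\Pr[\max_tY_t\le\tau]\ge1/2\qquad\text{and}\qquad E[Y\mathbf 1_{Y>\tau}]\le\tau/q.$$

**Proof:** The first claim is Markov's inequality. The $q$ events "$Y_t$ alone exceeds $\tau$" are disjoint, so $M\ge q\,E[Y\mathbf 1_{Y>\tau}]\cdot\frac12$. □

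### 3.3 Decoys

We need vectors with one large coordinate that can be imitated, on any small set of coordinates, by vectors with no large coordinate.

LEMMA 4. *Let $1\le s\le(1-\delta)k$ and $k\le N\le k^2$. There are a constant $C_1$, a number $\theta=O(\sqrt{\log k/k})$ and unit vectors $a_1,\dots,a_N\in\mathbb R^{k-1}$, with $|a_i\cdot a_l|\le\theta$ for $i\ne l$, such that the following holds. For every $S\subset[N]$ of size $s$, all but $3s$ indices $i$ have an* **$S$-decoy**, *that is, a vector $b$ with*

1. *$b\cdot a_l=a_i\cdot a_l$ for all $l\in S$;*
2. *$|b\cdot a_l|\le\theta$ for all $l\in[N]$;*
3. *$|b|^2\le C_1(s+\log k)/k$.*

**Proof:** Choose the $a_i$ independently and uniformly on the sphere. Let $\gamma$ be a large constant times $\sqrt{\log k/k}$. With probability $1-o(1)$, all pairwise inner products are at most $\gamma$ in absolute value.

Fix $S$ and condition on its vectors. For $i\notin S$ let $w_i$ be the projection of $a_i$ on their orthogonal complement, which has dimension $d=k-1-s\ge\delta k/2$. The directions $w_i/|w_i|$ are independent and uniform. Moreover $|w_i|^{-2}-1$ is distributed as a quotient $\chi_s^2/\chi_d^2$.

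Call $i\notin S$ *bad from the left* if $|w_i|^{-2}-1>C_1(s+\log k)/k$, or if $|w_i\cdot w_l|>\gamma|w_i||w_l|$ for some $l<i$ outside $S$. For large enough constants this has probability at most $N^{-3}$, conditionally on the earlier vectors. Hence $s$ or more indices are bad from the left with probability at most $N^sN^{-3s}$. Define *bad from the right* with $l>i$; the same bound holds. There are at most $N^s$ sets $S$. So with probability at least $1-2N^{-s}$, every $S$ has fewer than $2s$ bad indices.

If $i\notin S$ is not bad, put $b=a_i-w_i/|w_i|^2$. Property 1 is immediate, and $|b|^2=|w_i|^{-2}-1$ gives property 3. Also $b\cdot a_i=0$, while for $l\neq i$ we have $|b\cdot a_l|\le\gamma+\gamma/|w_i|=O(\gamma)$. □

### 3.4 Removing adaptivity

An algorithm cannot tailor its few rows and columns to many users at once. We prove this by a description-length argument, as in [10].

LEMMA 5. *Let $A$ be a random matrix in which each user $i$ has a hidden product $h_i$. Suppose that for every set $S$ of $r$ rows and every set $T$ of $q$ columns there are a fixed set $I$ of at least $m-r-q$ users, random variables $Z$ and $(O_i)_{i\in I}$, and an event $\mathcal E_{S,T}$ determined by $Z$, such that*

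1. *the rows $S$ and columns $T$ are determined by $Z$ and the $O_i$;*
2. *given $Z$, the pairs $(O_i,h_i)$, $i\in I$, are independent;*
3. *given any value of $Z$ in $\mathcal E_{S,T}$, no function of $O_i$ equals $h_i$ with probability more than $p$.*

*Then the expected fraction of users to whom an $(r,q)$-algorithm recommends their hidden product is at most*
$$2p+\frac{(r+q)\log_2(2mn)}m+\Pr[\text{some }\mathcal E_{S,T}\text{ fails}].$$

**Proof:** For fixed $S,T$, simulate the algorithm, and recommend product 1 to everybody if it tries to read outside $S,T$. Let $W_{S,T}$ count the users of $I$ who receive their hidden product, and set $W_{S,T}=0$ if $\mathcal E_{S,T}$ fails.

Given $Z$ and all the $O_i$, the recommendations are fixed and the $h_i$ are independent. User $i$ is counted with probability at most $\pi_i=\max_j\Pr[h_i=j\mid Z,O_i]$. Thus, on $\mathcal E_{S,T}$,
$$E[2^{W_{S,T}}\mid Z]\le\prod_{i\in I}E[1+\pi_i\mid Z]\le e^{pm}.$$
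Off this event the left side is 1. By Jensen's inequality, $E\max_{S,T}W_{S,T}\le\log_2(m^rn^qe^{pm})$. The actual run agrees with one of the simulations. If all the events hold, it therefore succeeds for at most $r+q+\max_{S,T}W_{S,T}$ users. □

## 4. RECOMMENDING FROM A SMALL COMMITTEE

### 4.1 Other people's favourites

Let $s=\min(r,q)$.

**The algorithm:**

1. Pick $s$ users independently and uniformly, and read their rows.
2. Ask everybody about the favourite product of each of these users, breaking ties by index.
3. Recommend to each user the best of these products.

THEOREM 1. *If $r\le(1-\delta)k$, then for every $q$,*
$$\frac1{16}\min\Big\{\frac sk,\frac1{\sqrt k}\Big\}\le F(r,q)\le O\Big(\min\Big\{\frac sk,\sqrt{\frac{\log k}k}\Big\}\Big).$$
*The algorithm above achieves the lower bound.*

**Proof:** *The lower bound.* Scale each row to have maximum 1. Let $B_{il}$ be the utility to user $i$ of the favourite of user $l$. The matrix $B$ has rank at most $k$ and unit diagonal. Let $U$ be the set of users $i$ with $\sum_lB_{il}^2<m/2k$, and let $B_U$ be the principal submatrix on $U$. The trace is at most the sum of the singular values, so if $U$ is non-empty,
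$$|U|^2=\mathrm{Tr}(B_U)^2\le k\|B_U\|_F^2<|U|\,m/2.$$
Hence $|U|<m/2$.

For $i\notin U$, apply Lemma 3 to $s$ copies of $Y=B_{il}$, with $l$ uniform. The expected utility of user $i$ is $M$, and
$$\frac1{2k}\le EY^2\le4M^2+\frac{2M}s.$$
So $M\ge\min\{1/(4\sqrt k),\,s/(8k)\}$ for at least half of the users.

*The upper bound.* Lemma 2 gives $O(s/k)$. For the other bound, take $m=k^2$ users, with vectors $a_1,\dots,a_m$ from Lemma 4 for sets of size $r$. A vector $b$ defines a product whose utility to user $l$ is $\theta+a_l\cdot b$. The catalogue consists of

* the *true product* $b=a_i$ of each user $i$;
* $Q=q+(q+1)k$ copies of one $S$-decoy of $i$, for each pair $(S,i)$ that has one.

List the products in uniformly random order. The matrix has rank at most $k$. Each user has utility $1+\theta$ for her true product, and utility in $[0,2\theta]$ for every other product.

We help the algorithm by revealing the identity of each column it reads. Call $i$ *covered* at a given moment if it has an $S$-decoy for some $S$ containing all rows read so far. A user covered at the end was covered throughout, and at most $3r$ users are uncovered at the end.

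Condition on a history in which $i$ is covered and her true product is unread. At least $Q-q$ unread decoys agree with that product on the rows read. Exchanging it with any of them preserves the history, so all these products have the same conditional distribution of position. Any given position therefore holds the true product with probability at most $1/(Q-q)$.

Apply this to the $q$ column queries and to the final recommendation. The probability that $i$ is covered at the end and receives her true product is at most $(q+1)/(Q-q)=1/k$. The expected ratio is at most $2\theta+3r/k^2+1/k$. □

### 4.2 Matrices of polynomial size

The catalogue above is exponentially large. We now show that a polynomial loss occurs without this. The idea is to bury the useful part of $A$ under a stronger component whose rank exceeds the sample size. That component obscures both the user and the product, and the two effects multiply.

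THEOREM 2. *There is a constant $C$ such that, for $r,q\le(1-\delta)k$ and $n\ge k^C$,*
$$F_n(r,q)=O(k^{-1/4}\sqrt{\log k}).$$
*The hard matrices have $k^2$ users.*

**Proof:** We may assume $r=q=s=\lfloor(1-\delta)k\rfloor$. Put $k_2=\lfloor\delta k/2\rfloor$, $k_1=k-1-k_2$ and $\epsilon=k^{-1/4}$. For $x=(x',x'')\in\mathbb R^{k_1}\times\mathbb R^{k_2}$, define $Dx=(x',\epsilon x'')$ and $\Pi x=(0,x'')$. We first show that no sample sees much of the second block.

LEMMA 6. *There is a constant $C_2$ with the following property. Let $x_1,\dots,x_M$ be independent standard Gaussian vectors in $\mathbb R^{k-1}$, with $M\ge k$. For $|S|=s$, let the columns of $U_S$ be an orthonormal basis of the span of $\{Dx_l:l\in S\}$. With probability at least $1-M^{-k}$, for every $S$, at most $C_2\log M$ singular values of $\Pi U_S$ exceed $C_2\epsilon$.*

**Proof:** Let $G$ have columns $x_l$, $l\in S$, and write $G',G''$ for its two blocks. Put $\gamma=\delta/10$. Call a matrix *good* if $\sigma_{\min}(G')\ge2\gamma\sqrt k$ and $|G''|_2\le3\sqrt k$. Since $\sqrt{k_1}-\sqrt s\ge\delta\sqrt k/4-o(1)$, the matrix $G$ is good with probability at least $1/2$.

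By Gaussian concentration, except with probability $M^{-2k}$, $G$ is a good matrix plus a matrix $R$ with $\|R\|_F^2\le4k\log M$. A union bound makes this hold for all $S$.

At most $4\gamma^{-2}\log M$ singular values of $R$ exceed $\gamma\sqrt k$. So on a subspace of vectors $\alpha\in\mathbb R^s$ of at most that codimension,
$$|G'\alpha|\ge\gamma\sqrt k\,|\alpha|\qquad\text{and}\qquad|G''\alpha|\le4\sqrt k\,|\alpha|.$$
On this subspace $|\Pi DG\alpha|\le(4\epsilon/\gamma)|DG\alpha|$. The min-max characterization of singular values finishes the proof. □

*The matrix.* Take $m=k^2$ users. Give each her own pool of $N=\lceil k^{C_2+2}\rceil$ products, so that there are $n=mN$ in all, and choose $h_i$ uniformly from pool $i$. Users have standard Gaussian vectors $X_i\in\mathbb R^{k-1}$, and products have standard Gaussian vectors $Y_j$. These are independent, except that
$$Y''_{h_i}=\tfrac12X_i''+\tfrac{\sqrt3}2\,\xi_i,$$
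where the $\xi_i$ are fresh standard Gaussian vectors. Note that the $Y_j$ are independent among themselves. Put
$$A_{ij}=\beta+X_i\cdot DY_j .$$

Each inner product is a sum of independent sub-exponential terms. Its mean is $\epsilon k_2/2$ if $j=h_i$, and zero otherwise. By Bernstein's inequality we can choose $\beta=O(\sqrt{k\log k})$ so that, with probability at least $1/2$, all are within $\beta$ of their means. In that case $A$ is a preference matrix, and any product other than $h_i$ gives user $i$ at most a fraction
$$\frac{4\beta}{\epsilon k_2}=O(k^{-1/4}\sqrt{\log k})$$
of her best utility. It suffices to show that the expected fraction of users who receive $h_i$ is $O(\log k/k)$.

*The observations.* We apply Lemma 5. Fix $S,T$, and let $I$ be the set of users outside $S$ whose pools avoid $T$. Let $Z$ consist of the vectors of all other users and of their pools. Form $U_S$ from $(X_l)_{l\in S}$ and $U_T$ from $(Y_t)_{t\in T}$ as in Lemma 6. Let $\mathcal E_{S,T}$ be the event that both satisfy its conclusion, with $M=m$ and $M=n$ respectively. Some such event fails with probability at most $2k^{-k}$.

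Let $O_i$ consist of $u=U_T^TX_i$ and of $v_j=U_S^TY_j$ for all $j$ in pool $i$. Conditions 1 and 2 of Lemma 5 hold. Given $Z$ and $h_i$, the vectors $u$ and $v_j$ are standard Gaussian. They are independent except for the cross-covariance
$$\Gamma=E[uv_{h_i}^T]=\tfrac12U_T^T\Pi U_S .$$

Let $B_S=\Pi U_SU_S^T\Pi$, and define $B_T$ likewise. Both have eigenvalues in $[0,1]$. On $\mathcal E_{S,T}$, the matrix $B_S$ is dominated by a projection of rank at most $C_2\log m$ plus $C_2^2\epsilon^2$ times the identity. Hence
$$4\|\Gamma\|_F^2=\mathrm{Tr}(B_SB_T)\le C_2\log m+C_2^2\epsilon^2\,(C_2\log n+C_2^2\epsilon^2k)\le3C_2\log k,$$
because $\epsilon^4k=1$ and $\epsilon^2\log n=o(1)$.

*Guessing $h_i$.* Let $E_0$ denote expectation when $u$ and all the $v_j$ are independent. Let $\Lambda_j$ be the likelihood ratio of the case $h_i=j$ to that law. For one pair of normal variables with correlation $\rho$, the likelihood ratio has second moment $1/(1-\rho^2)$. The singular values $\rho_l$ of $\Gamma$ are at most $1/2$, so
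$$E_0\Lambda_j^2=\prod_l(1-\rho_l^2)^{-1}\le\exp\big(\tfrac43\|\Gamma\|_F^2\big)\le k^{C_2}.$$
Any guess of $h_i$ is therefore correct with probability at most
$$\frac1NE_0\max_j\Lambda_j\le\frac1N\Big(\sum_jE_0\Lambda_j^2\Big)^{1/2}\le\frac1k.$$
Lemma 5 with $p=1/k$ completes the proof of Theorem 2. □

## 5. RECOMMENDING FROM A SHORT QUESTIONNAIRE

### 5.1 The algorithm

Now let the committee be larger than $k$, while $q\le k$. By Lemma 1 we know a subspace containing many of the rows, but $q$ answers need not determine a row. The idea is that low answers are informative. If a user likes something on the questionnaire, we can recommend it. If she likes nothing, an importance sampling estimate of her row has small variance, and it locates a good product elsewhere.

Put $L=\log(8n)$ and $B=\sqrt{kq/L}$.

**The algorithm:**

1. Read the rows of $r$ independent uniformly random users, and let $V$ be their span. Write a basis of $V$ as the rows of a matrix with columns $v_1,\dots,v_n$.
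2. Compute $\mu$ and $\Sigma$ as in Section 2.2. Let $\kappa(j,l)=v_j^T\Sigma^{-1}v_l$ and $\bar\kappa=\kappa\,\mathbf 1_{|\kappa|\le B}$.
3. Draw $J_1,\dots,J_q$ independently from $\mu$ and read these columns.
4. For a user with row $x$, compute $\hat x_j=\frac1q\sum_t\bar\kappa(j,J_t)\,x_{J_t}$ for every $j$.
5. With probability $1/2$ recommend her best product among the $J_t$. Otherwise recommend a maximizer of $\hat x_j$.

THEOREM 3. *For $q\le k\le r$, the algorithm has ratio at least*
$$\Big(1-\frac k{r+1}\Big)\frac\phi{128},\qquad\text{where}\quad\phi=\min\Big\{\frac qk,\sqrt{\frac q{k\log(8n)}}\Big\}.$$

**Proof:** Fix $V$ and a row $x\in V$, scaled to have maximum 1. By Lemma 1 it suffices to show that this user's expected utility is at least $\phi/128$. For $J$ drawn from $\mu$, the definition of $\Sigma$ and the Cauchy–Schwarz inequality give
$$E[\kappa(j,J)x_J]=x_j,\qquad E\,\kappa(j,J)^2=\kappa(j,j)\le2k,\qquad|\kappa(j,l)|\le2k.$$

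Let $M=E\max_tx_{J_t}$. If $M\ge\phi/64$, the first option in step 5 suffices. So assume $\tau=2M<\phi/32$.

Let $y_l=x_l\mathbf 1_{x_l\le\tau}$, and compute $\hat y$ from $y$ as in step 4. By Lemma 3, $\hat x=\hat y$ with probability at least $1/2$. The same lemma bounds the bias:
$$|E\hat y_j-x_j|\le2k\,E[x_J\mathbf 1_{x_J>\tau}]+\tau\,\frac{E\,\kappa(j,J)^2}B\le\frac{2k\tau}q+2\tau\sqrt{\frac{kL}q}.$$
The terms averaged in $\hat y_j$ have absolute value at most $B\tau$ and variance at most $2k\tau^2$. By Bernstein's inequality, except with probability $2e^{-L}=1/4n$,
$$|\hat y_j-E\hat y_j|\le\sqrt{\frac{4k\tau^2L}q}+\frac{4B\tau L}{3q}\le4\tau\sqrt{\frac{kL}q}.$$

So with probability at least $1/4$ we have $|\hat x_j-x_j|\le8\tau/\phi<1/4$ for all $j$. A maximizer of $\hat x$ then has utility at least $1/2$. The second option in step 5 thus contributes at least $1/16\ge\phi/128$. □

### 5.2 The logarithm is necessary

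One might expect the true ratio to be $\Theta(q/k)$ for all $q\le k$, with the logarithm coming only from a union bound. This is not so.

THEOREM 4. *For every $r$, every $q\le(1-\delta)k$ and every $n\ge\lceil k\log k\rceil$,*
$$F_n(r,q)=O\Big(\min\Big\{\frac qk,\sqrt{\frac{q\log\log k}{k\log k}}\Big\}\Big).$$

We hide each user's favourite in noise of size $\sigma\approx\sqrt{q/(k\log k)}$. Gaussian noise will not do, since its largest entries are about $\sigma\sqrt{\log k}$, which cancels the gain. We use a flattened Gaussian that hides equally well but stays within $O(\sigma\sqrt{\log\log k})$.

**Proof:** Lemma 2 gives the first bound, and this implies the second when $q<k/\log k$. So assume $q\ge k/\log k$. Take $n=\lceil k\log k\rceil$ products, with vectors $a_1,\dots,a_n$ from Lemma 4 for sets of size $q$. Put
$$\sigma^2=\frac{8C_1q}{k\log k},\qquad K=1+4\sqrt{\log\log k},\qquad\psi(t)=4\log k\cdot\max(|t|-K,0)^2.$$
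For any decoy $b$, the vector $z=b/\sigma$ satisfies
$$|z|^2\le\tfrac14\log k,\qquad\max_j|a_j\cdot z|\le\theta/\sigma=O(k^{-1/2}\log^{3/2}k).\tag{1}$$
Let $\nu$ be the probability measure on $\mathbb R^{k-1}$ with density proportional to $e^{-\Phi}$, where
$$\Phi(g)=\tfrac12|g|^2+\sum_j\psi(a_j\cdot g).$$
Two lemmas show that $\nu$ is flat and that it tolerates a shift by $z$.

LEMMA 7. *For every $j$ and $u\ge1$, $\ \nu\{|a_j\cdot g|>u\}\le2e^{-u^2/2-\psi(u)}$.*

**Proof:** The density of $t=a_j\cdot g$ has the form $e^{-t^2/2-\psi(t)}w(t)$. Here $w$ is even, and it is log-concave by Prékopa's theorem. So $w$ is non-increasing in $|t|$, and the probability is at most
$$e^{-\psi(u)}\int_u^\infty e^{-t^2/2}\,dt\Big/\int_0^1e^{-t^2/2}\,dt\le2e^{-u^2/2-\psi(u)}.\qquad\square$$

LEMMA 8. *If $z$ satisfies (1), then for every measurable set $R$,*
$$\nu\{g:g+z\in R\}\le\sqrt k\,\nu(R)+O(1/\log k).$$

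**Proof:** Let $\Delta(g)=\Phi(g+z)-\Phi(g)$. Where $\Delta\le\frac12\log k$, the density at $g$ is at most $\sqrt k$ times the density at $g+z$. So it suffices to show that $\nu\{\Delta>\frac12\log k\}=O(1/\log k)$.

Define
$$H(g)=8\log k\sum_j(a_j\cdot z)^2\,\mathbf 1_{|a_j\cdot g|>K-1}.$$
By (1), $|a_j\cdot z|\le1$. Hence the second derivative of $t\mapsto\Phi(g+tz)$ is at most $|z|^2+H(g)$ almost everywhere on $[0,1]$. Since $\nabla\Phi$ is Lipschitz,
$$\Delta(g)\le z\cdot\nabla\Phi(g)+\tfrac18\log k+\tfrac12H(g).$$

By Lemma 7, each indicator in $H$ has mean at most $2(\log k)^{-8}$. By (1), $\sum_j(a_j\cdot z)^2=O(\log^4k)$. Thus $EH\le1$. Integration by parts gives
$$E(z\cdot\nabla\Phi)^2=E[z^T\nabla^2\Phi\,z]\le|z|^2+EH\le\tfrac14\log k+1.$$
If $\Delta>\frac12\log k$, then $z\cdot\nabla\Phi$ or $H$ exceeds $\frac14\log k$. By the inequalities of Chebyshev and Markov, both events have probability $O(1/\log k)$. □

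*The matrix.* Let $\nu'$ be $\nu$ conditioned on $\max_j|a_j\cdot g|\le K+1$. By Lemma 7 this condition fails with probability at most $2nk^{-4}$, so $\nu'\le2\nu$. Take $m=(r+k)^2$ independent users. Each draws $h$ uniformly from $[n]$, draws $g$ independently from $\nu'$, and has utilities
$$x_j=\beta+a_j\cdot(a_h+\sigma g),\qquad\text{where}\quad\beta=\theta+\sigma(K+1).$$
The rank is at most $k$. We have $x_h\ge1$, and $0\le x_j\le2\beta$ for $j\ne h$.

*Guessing $h$.* Fix a set $T$ of $q$ products and a rule that guesses $h$ from $(x_j)_{j\in T}$. Its success probability under $\nu'$ is at most twice that under $\nu$, so we work with $\nu$. Let $R_h$ be the set of $g$ for which the rule answers $h$ on the input $(\beta+\sigma a_j\cdot g)_{j\in T}$. These sets are disjoint.

If $h$ has a $T$-decoy $b=\sigma z$, then $x_j=\beta+\sigma a_j\cdot(g+z)$ for all $j\in T$. The rule then succeeds exactly when $g+z\in R_h$. By Lemmas 4 and 8, its success probability is at most
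$$\frac{3q}n+\frac{\sqrt k}n\sum_h\nu(R_h)+O\Big(\frac1{\log k}\Big)=O\Big(\frac1{\log k}\Big).$$

Now apply Lemma 5. Let $Z$ be the rows in $S$, let $I$ be the other users, let $O_i$ be their answers on $T$, and let $\mathcal E_{S,T}$ be the certain event. The expected ratio is at most
$$2\beta+O(1/\log k)+O(\log k/k).$$
Since $q\ge k/\log k$, each term is $O(\sigma K)$. This proves Theorem 4. □

COROLLARY 1. *Fix $0<c<1<c'$, and let $r\ge c'k$ and $\lceil k\log k\rceil\le n\le k^{O(1)}$. Then $F_n(r,\lfloor ck\rfloor)=(\log k)^{-1/2+o(1)}$.*

## 6. CONCLUSIONS AND OPEN PROBLEMS

For matrices of rank $k$, the benchmark of $k$ samples in [8] is right in a strong sense. Cutting either the rows or the columns to $(1-\delta)k$ sends the competitive ratio to zero. We have found the rate up to a factor $\sqrt{\log k}$ for a small committee. For a large committee and a polynomial catalogue we have found it up to a factor $\sqrt{\log\log k}$. Our upper bounds carry over to any class of approximately low rank matrices that contains the exact ones. We have analyzed the algorithms only for exact rank.

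Two larger gaps remain. When both samples are short and $A$ has polynomial size, we know only that the ratio lies between $k^{-1/2}$ and $k^{-1/4+o(1)}$. When the committee is large, we do not know whether $\log n$ in Theorem 3 can be replaced by a power of $\log k$.

Finally, Theorem 4 depends on everybody answering the same questionnaire. If each user could be interviewed adaptively, would $q$ questions always deliver an $\Omega(q/k)$ fraction of her best utility?
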